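\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lu}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Quadratic programming at the cost of conjugate gradients:\\
a rescaled augmented Lagrangian algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex quadratic programs with $n$ box constrained variables and $p$ linear constraints, whose matrices are accessed through matrix-vector products. Necoara and Patrascu proved that an inexact augmented Lagrangian method finds an $\epsilon$-primal solution with $\Oh(1/\epsilon)$ products, or $\Oh(\epsilon^{-1/2}\log(1/\epsilon))$ under strong convexity, and linear additional work per product. We give a new inner solver for which $\Oh((n+p)\log(\Omega/\epsilon))$ products suffice, with nearly linear additional work per product. Here $\Omega$ bounds the dimensions, the data and an optimal multiplier. No condition number appears. In particular, every such quadratic or linear program with $\Oh(n+p)$ nonzero coefficients is solved in $(n+p)^2$ arithmetic operations, up to logarithmic factors and without fast matrix multiplication. This is the cost of conjugate gradients on a single linear system. To our knowledge, the best earlier general bound was matrix multiplication time. The algorithm works in exact real arithmetic and succeeds with probability one.

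\medskip
\noindent\textbf{Keywords:} Convex quadratic programming $\cdot$ augmented Lagrangian $\cdot$ diagonal rescaling $\cdot$ matrix-free algorithms $\cdot$ arithmetic complexity.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

\noindent The convex quadratic programs (QPs) that arise in predictive control, power networks and inverse problems usually have matrices that are cheap to multiply by a vector, although they may be expensive to factorize. Suppose that the problem has size of order $N$ and that one product costs $T\ge N$ operations. Without inequality constraints, conjugate gradients solve the problem exactly in $\Oh(NT)$ operations, however badly it is conditioned \cite{HS}. We ask whether bounds and inequalities can be handled at essentially the same cost. Three families of algorithms are relevant.

\medskip
\noindent\textit{First order methods} spend $\Oh(T)$ operations per iteration. For the solver DuQuad, Necoara and Patrascu \cite[Theorem 5]{NP} bound the total number of iterations by
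\begin{equation}\label{old}
\Oh\left(\frac{\norm{G}D_UR_d}{\epsilon}\right)
\qquad\text{and}\qquad
\Oh\left(\frac{\norm{G}R_d}{\sqrt{\sigma_\lu\epsilon}}\log\frac{\norm{G}D_UR_d}{\epsilon}\right)
\end{equation}
in the convex and the strongly convex case, respectively (see Section \ref{sec_pf} for the notation). Recent augmented Lagrangian methods reach these orders in $\epsilon$, or come within logarithmic factors of them, with nonergodic and verifiable primal-dual guarantees \cite{BL,SGW}. Ouyang and Xu \cite{OX} showed that the powers of $\epsilon$ are optimal for deterministic methods, but their lower bounds require the dimension to exceed the number of iterations. Linear rates are known for QPs \cite{LY} and linear programs \cite{CHTV}. They depend polynomially on error bound constants or circuit imbalances, which can be exponential in $N$. Fewer products suffice when the singular values decay and other computation is not charged \cite{KOS}.

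\medskip
\noindent\textit{Interior point methods} need no condition number and solve $\Oh(\sqrt N\log(1/\epsilon))$ linear systems with changing matrices \cite{MA}. Matrix-free variants solve these systems iteratively \cite{Gon}, which gives $N^{3/2}T$ operations, up to logarithms, if conjugate gradients are run to termination. Maintaining a dense inverse leads to bounds of the type $N^\omega$, where $\omega>2$ is the exponent of the matrix multiplication algorithm used \cite{CLS,GSZ}. For linear programs the latest result of this kind is \cite{Truly}. Faster algorithms are known for special structures, such as small treewidth \cite{DLY} or network flows \cite{Flow}. For general sparse problems we know of no bound below $\min\{N^{3/2}T,N^\omega\}$ that is polylogarithmic in the accuracy and in the data.

\medskip
\noindent\textit{Block Krylov methods} concern linear systems. Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{E06,E07} showed that, after a setup with $\Oh(N)$ products, each further system with the same matrix needs only $\Oh(\sqrt N)$ products. The bit complexity of sparse systems is treated in \cite{PV,Kel}. The setup costs as much as a run of conjugate gradients, so it pays off in an optimization algorithm only if the matrix rarely changes.

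\medskip
\noindent\textit{Contributions}. We keep the augmented Lagrangian and the penalty parameter of \cite{NP} and change the inner solver. The new solver uses logarithmically many different matrices. With each of them it solves $\Oh(\sqrt N)$ linear systems and performs $\Oh(N^2)$ other operations (Theorem \ref{th_inner}). As a result, the count \eqref{old} can be replaced by its minimum with $\Oh((n+p)\log(\Omega/\epsilon))$, while the additional work per product stays nearly linear (Theorem \ref{th_total}). Up to logarithms, the total cost is at most $NT$. This gains a factor $\sqrt N$ over interior point methods with conjugate gradients, and it is below $N^\omega$ whenever $T$ is below $N^{\omega-1}$. The bound on the additional work is essential: $n$ products are enough to read the matrices, but they leave the QP unsolved.

Several ingredients come from earlier work. Alternating a first order procedure with a diagonal rescaling follows Chubanov \cite{Chu} and Pe\~na and Soheili \cite{PS}. Our basic step is the Douglas--Rachford step \cite{LiM} for a barrier subproblem, as in \cite{ABIP}, written with the smoothing function of \cite{CH}. Residuals formed by applying a matrix to a coordinatewise function of the iterate also appear in the dense algorithm of \cite{Truly}. Lemma \ref{lem_basic} is an inexact form of a classical interior point inequality \cite{GY}. Running two parts of a problem at different rates is in the spirit of gradient sliding \cite{Lan}. The linear solver is that of \cite{E06,E07}. What we add is the two-rate method of Theorem \ref{th_inner} and the resulting complexity bound.

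\medskip
\noindent\textit{Contents}. Section \ref{sec_pf} states the problem and rewrites the inner problem in complementarity form. Section \ref{sec_alg} presents the algorithm, and Section \ref{sec_rec} shows that its output is an $\epsilon$-primal solution. Section \ref{sec_total} contains the main theorem and discusses its limits.

\medskip
\noindent\textit{Notation}. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $[u]_X$ for the projection onto $X$, $\dist_X$ for the distance to $X$, and $[v]_+$ for the positive part. For an index set $S$ with complement $S^c$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. Constants in $\Oh(\cdot)$ are absolute, and $\tOh(\cdot)$ hides only a fixed power of $\log(n+p)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Problem formulation}\label{sec_pf}

\noindent We consider the problem class of \cite{NP}:
\begin{equation}\label{qp}
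F^*=\min_{u\in U}\Big\{F(u)=\tfrac12u^TQu+q^Tu\;:\;Gu+g\in\calK\Big\}.
\end{equation}
Here $Q\succeq0$, $G\in\R^{p\times n}$, $U=[\lb,\ub]$ is a compact box of diameter $D_U$, and $\calK$ is $\R^p_-$ or $\{0\}$. We assume that \eqref{qp} is feasible and that we know a number $R_d\ge\max\{1,\norm{\lambda^*}\}$, where $\lambda^*$ is an optimal multiplier. We are also given
\[
\Omega\ge\max\{n+p,\ \norm Q,\ \norm G,\ \norm q,\ \norm g,\ \norm{\lb},\ \norm{\ub},\ R_d\}\ge2 .
\]
For $\epsilon\in(0,1]$, we call $u\in U$ an \textit{$\epsilon$-primal solution} if $|F(u)-F^*|\le\epsilon$ and $\dist_\calK(Gu+g)\le\epsilon$.

Two resources are counted. A \textit{product} consists of one multiplication of a vector by each of $Q$, $G$ and $G^T$, and the matrices are accessed in no other way. An \textit{operation} is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers, or the draw of a uniform random number.

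As in \cite{NP}, we take $\rho=8R_d^2/\epsilon$. We need the augmented Lagrangian only at the zero multiplier:
\[
\lu_\rho(u)=F(u)+\frac\rho2\,\dist_\calK(Gu+g)^2 .
\]
The \textit{inner problem} is to find $\bar u\in U$ such that
\begin{equation}\label{inner}
\lu_\rho(\bar u)\le\min_{u\in U}\lu_\rho(u)+\frac\epsilon4 .
\end{equation}
Every $u\in U$ satisfies $\norm u\le2\Omega$. Hence $\norm{Qu+q}\le3\Omega^2$, $\norm{Gu+g}\le3\Omega^2$ and
\begin{equation}\label{gamma}
\norm{\nabla\lu_\rho(u)}\le3\Omega^2+3\rho\Omega^3\le\gamma:=\frac{25\Omega^5}{\epsilon}\qquad\forall u\in U .
\end{equation}

\subsection{Fast gradient methods}

\noindent The gradient of $\lu_\rho$ is Lipschitz continuous with constant $L_\lu=\norm Q+\rho\norm G^2$. Let $\sigma_\lu\ge0$ be a strong convexity constant of $\lu_\rho$. One can always take $\lambda_{\min}(Q)$, and one can take $\lambda_{\min}(Q+\rho G^TG)$ if $\calK=\{0\}$. As in \cite{NP}, the numbers $\norm Q$, $\norm G$ and $\sigma_\lu$ are assumed known. The inner solver used there has the following guarantee.

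\begin{lemma}[\cite{BT,Nes}]\label{lem_fgm}
The projected fast gradient method attains \eqref{inner} within $\lceil(8L_\lu D_U^2/\epsilon)^{1/2}\rceil$ iterations. If $\sigma_\lu>0$, its strongly convex variant attains \eqref{inner} within $\Oh\big((L_\lu/\sigma_\lu)^{1/2}\log(2+L_\lu D_U^2/\epsilon)\big)$ iterations. An iteration costs one product and $\Oh(n+p)$ operations, including one projection onto $U$.
\end{lemma}

\subsection{Complementarity form of the inner problem}

\noindent Let $(\hat G,\hat g)=(G,g)$ if $\calK=\R^p_-$. If $\calK=\{0\}$, let $\hat G=\binom{G}{-G}$ and $\hat g=\binom{g}{-g}$. In both cases $\dist_\calK(Gu+g)=\norm{[\hat Gu+\hat g]_+}$. Define
\[
\delta=\frac{\epsilon}{16\Omega^2},\qquad
u_\delta=\arg\min_{u\in U}\Big\{\lu_\rho(u)+\frac\delta2\norm{u-\lb}^2\Big\}.
\]
Since $D_U\le2\Omega$, we have
\begin{equation}\label{udelta}
\lu_\rho(u_\delta)\le\min_{u\in U}\lu_\rho(u)+\frac\epsilon8 .
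\end{equation}
The optimality conditions for $u_\delta$ involve the data
\[
M=\begin{pmatrix}Q+\delta I&\hat G^T&I\\-\hat G&\rho^{-1}I&0\\-I&0&0\end{pmatrix},
\qquad
c=\begin{pmatrix}Q\,\lb+q\\-\hat G\,\lb-\hat g\\\ub-\lb\end{pmatrix}.
\]
We pad $M$ and $c$ with zeros up to the next perfect square dimension, which from now on we denote by
\[
N=m^2\le8(n+p).
\]
Multiplying a vector by $M$ costs one product and $\Oh(N)$ operations. Writing $x_{(1)}$ for the first $n$ entries of $x\in\R^N$, we have
\begin{equation}\label{mono}
\langle x,Mx\rangle\ge\delta\norm{x_{(1)}}^2\ge0\qquad\forall x\in\R^N .
\end{equation}

\begin{lemma}\label{lem_lcp}
There exist $x^*,s^*\in\R^N_+$ such that
\[
s^*=Mx^*+c,\qquad\langle x^*,s^*\rangle=0,\qquad x^*_{(1)}=u_\delta-\lb,\qquad\norm{x^*+s^*}_1\le2m\gamma .
\]
\end{lemma}

\begin{proof}
Put $e=\hat Gu_\delta+\hat g$ and $h=Qu_\delta+q+\rho\hat G^T[e]_++\delta(u_\delta-\lb)$. The vector $h$ is the gradient at $u_\delta$ of the function that $u_\delta$ minimizes. Take
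\[
x^*=\big(u_\delta-\lb,\ \rho[e]_+,\ [-h]_+\big),\qquad
s^*=\big([h]_+,\ [-e]_+,\ \ub-u_\delta\big),
\]
padded with zeros. Substitution gives $s^*=Mx^*+c$. By optimality, $h_i>0$ implies $(u_\delta)_i=\lb_i$, and $h_i<0$ implies $(u_\delta)_i=\ub_i$. Thus $\langle x^*,s^*\rangle=0$, and consequently
\[
\norm{x^*+s^*}^2=\norm{x^*}^2+\norm{s^*}^2\le D_U^2+\norm h^2+\rho^2\norm{[e]_+}^2+\norm{[-e]_+}^2 .
\]
We have $\norm h\le\gamma+1$ by \eqref{gamma}, and $\norm{[\pm e]_+}\le\norm{Gu_\delta+g}\le3\Omega^2$. Therefore
\[
\norm{x^*+s^*}\le2\Omega+\gamma+1+3\Omega^2(\rho+1)\le2\gamma .
\]
The last claim follows from $\norm{\cdot}_1\le m\norm{\cdot}$ on $\R^N$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Rescaled augmented Lagrangian method}\label{sec_alg}

\noindent Fix the pair $(x^*,s^*)$ of Lemma \ref{lem_lcp}. We measure the quality of a scaling vector $d\in\R^N$, $d>0$, by the convex nonnegative function
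\[
\Psi(d)=\sum_{i=1}^N\Big(d_ix_i^*+\frac{s_i^*}{d_i}\Big).
\]
By complementarity its infimum is zero. A scaling with small $\Psi$ indicates which of $x_i^*$ and $s_i^*$ is negligible, and we will see in Section \ref{sec_rec} that one linear system then recovers $u_\delta$ accurately. The algorithm cannot evaluate $\Psi$, but it maintains an upper bound on it. Each outer iteration has two steps:

\medskip
\noindent\textbf{Step 1}: prepare a solver for linear systems with the matrix $M+D^2$, where $D=\diag(d)$.

\medskip
\noindent\textbf{Step 2}: call this solver $\Oh(m)$ times to find a scaling for which the bound on $\Psi$ is smaller by a constant factor.

\medskip
\noindent We begin with Step 2. Let $\eta>0$ satisfy $\Psi(d)\le\eta$, and define
\[
\alpha=\frac{8N}{\eta},\qquad B=D^{-1}MD^{-1},\qquad b=\alpha D^{-1}c,\qquad P=(I+B)^{-1}=D(M+D^2)^{-1}D .
\]
The inverses exist by \eqref{mono}. The scaled solution $x^\circ=\alpha Dx^*$, $s^\circ=\alpha D^{-1}s^*$ and the vector $z^\circ=x^\circ-s^\circ$ satisfy
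\begin{equation}\label{scaled}
s^\circ=Bx^\circ+b,\qquad\langle x^\circ,s^\circ\rangle=0,\qquad\norm{z^\circ}\le\norm{z^\circ}_1\le\alpha\Psi(d)\le8N .
\end{equation}
For $z\in\R^N$ we define, componentwise,
\[
f(z)=\sqrt{z^2+4},\qquad\hat x(z)=\frac{f(z)+z}2,\qquad\hat s(z)=\frac{f(z)-z}2 .
\]
These vectors are positive, $\hat x(z)-\hat s(z)=z$, and $\hat x_i(z)\hat s_i(z)=1$ for all $i$. The \textit{residual} at $z$ is
\[
r(z)=P\big(f(z)-b\big)-\hat x(z).
\]
The next lemma bounds the quality of the scaling $D\hat s(z)$ in terms of this residual.

\begin{lemma}\label{lem_basic}
For every $z\in\R^N$,
\begin{equation}\label{basic}
\alpha\Psi\big(D\hat s(z)\big)\le N+\langle r(z),z^\circ-z\rangle-\norm{r(z)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $z$. By the definition of $r$ we have $(I+B)(\hat x+r)=\hat x+\hat s-b$, that is, $B(\hat x+r)+b=\hat s-r$. Since $\langle v,Bv\rangle\ge0$ for all $v$, the first relation in \eqref{scaled} gives
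\begin{align*}
0&\le\langle\hat x+r-x^\circ,\ \hat s-r-s^\circ\rangle\\
&=\langle\hat x,\hat s\rangle+\langle x^\circ,s^\circ\rangle-\langle\hat s,x^\circ\rangle-\langle\hat x,s^\circ\rangle+\langle r,z^\circ-z\rangle-\norm r^2 .
\end{align*}
Here $\langle\hat x,\hat s\rangle=N$ and $\langle x^\circ,s^\circ\rangle=0$. Finally, $\hat x_i=1/\hat s_i$ yields $\langle\hat s,x^\circ\rangle+\langle\hat x,s^\circ\rangle=\alpha\Psi(D\hat s)$.
\end{proof}

\noindent The map $z\mapsto z+r(z)$ is a Douglas--Rachford step, and \eqref{basic} telescopes along it. Averaging would give a better scaling after about $\norm{z^\circ}^2/N=\Oh(N)$ steps, but that is too many linear systems. However, the $\ell_1$ bound in \eqref{scaled} shows that only $\Oh(m)$ entries of $z^\circ$ exceed $m$ in absolute value. We therefore update a coordinate slowly until it reaches $\pm m$, and $m$ times faster afterwards. The fast updates use only a small submatrix of $P$. In the following two-rate method, $w$ holds the slow coordinates and $y$ the fast ones.

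\begin{center}
\framebox{\parbox{13.2cm}{
\begin{center}\textbf{Algorithm TRM$(d,\eta)$}\end{center}
Set $w=y=a=0\in\R^N$ and $\Theta=0$. While $\Theta<40m$, perform the following \textit{pass}:
\begin{enumerate}
\item $S=\{i:|w_i|=m\}$ and $y^0=y$.
\item For $j=0,\dots,m-1$: \quad $z^j=w_{S^c}+y^j$, \quad $y^{j+1}=y^j+r(z^j)_S$.
\item $\bar r=\frac1m\sum_{j=0}^{m-1}r(z^j)_{S^c}$ \ and \ $\bar s=\frac1m\sum_{j=0}^{m-1}\hat s(z^j)$.
\item $\theta=\max\{t\in[0,1]:\ t\le40m-\Theta,\ \norm{w+t\bar r}_\infty\le m\}$.
\item $w\leftarrow w+\theta\bar r$, \quad $y\leftarrow y+\theta(y^m-y)$, \quad $a\leftarrow a+\theta\bar s$, \quad $\Theta\leftarrow\Theta+\theta$.
\end{enumerate}
Return $d^+=Da/\Theta$.
}}
\end{center}

\begin{theorem}\label{th_inner}
Let $d>0$ and $\eta>0$ satisfy $\Psi(d)\le\eta$. Then Algorithm \textbf{TRM}$(d,\eta)$ returns $d^+>0$ with
\[
\Psi(d^+)\le\eta/4 .
\]
It can be implemented by solving at most $360m+1$ linear systems, all with the matrix $M+D^2$, and performing $\Oh(N^2)$ further operations.
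\end{theorem}

\begin{proof}
Throughout the run $\norm w_\infty\le m$. Since $\bar r$ vanishes on $S$, an index never leaves $S$. It follows that $y$ and all $y^j$ are supported on $S$. Also $\theta>0$ in every pass, because $|w_i|<m$ for $i\notin S$.

First, we derive an inequality for one pass. Define the concave function $V(v)=\langle z^\circ,v\rangle-\frac12\norm v^2$. It satisfies $V(0)=0$ and
\begin{equation}\label{Vinc}
V(v+h)-V(v)=\langle h,z^\circ-v\rangle-\tfrac12\norm h^2 .
\end{equation}
Let $w,y$ be the values before the pass and $w^+,y^+$ the values after it, and write $r^j=r(z^j)$. We apply \eqref{basic} at $z^j$ and split the last two terms according to $S$ and $S^c$. On $S$, relation \eqref{Vinc} gives
\[
\langle r^j_S,z^\circ-y^j\rangle-\norm{r^j_S}^2\le V(y^{j+1})-V(y^j).
\]
On $S^c$, the point $z^j$ agrees with $w$ for every $j$, so convexity of the squared norm gives
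\[
\frac1m\sum_{j=0}^{m-1}\Big(\langle r^j_{S^c},z^\circ-w\rangle-\norm{r^j_{S^c}}^2\Big)\le\langle\bar r,z^\circ-w\rangle-\norm{\bar r}^2 .
\]
Averaging \eqref{basic} over $j$ and using convexity of $\Psi$, we get
\[
\alpha\Psi(D\bar s)\le N+\langle\bar r,z^\circ-w\rangle-\norm{\bar r}^2+\frac{V(y^m)-V(y)}m .
\]
We multiply this by $\theta\in(0,1]$. By \eqref{Vinc} and $\theta^2/2\le\theta$, we have
\[
\theta\big(\langle\bar r,z^\circ-w\rangle-\norm{\bar r}^2\big)\le V(w^+)-V(w).
\]
By concavity, $\theta(V(y^m)-V(y))\le V(y^+)-V(y)$. Hence
\begin{equation}\label{onepass}
\theta\alpha\Psi(D\bar s)\le\theta N+V(w^+)-V(w)+\frac{V(y^+)-V(y)}m .
\end{equation}

Secondly, we sum \eqref{onepass} over the passes $t$ completed at any given moment. Let $w,y,\Theta$ be the current values and $S=\{i:|w_i|=m\}$. From \eqref{scaled} and $m^2=N$ we obtain
\[
V(w)\le\norm{z^\circ}_1\norm w_\infty-\tfrac12|S|m^2\le8Nm-\tfrac12|S|N,
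\qquad
\frac{V(y)}m\le\frac{\norm{z^\circ}^2}{2m}\le32Nm .
\]
Since $\Theta\le40m$, this yields
\begin{equation}\label{key}
\sum_t\theta_t\,\alpha\Psi(D\bar s_t)+\tfrac12|S|N\le80Nm .
\end{equation}
As $\Psi\ge0$, we have $|S|\le160m$ at all times. At most $40m$ passes have $\theta=1$, and every other pass either enlarges $S$ or is the last one. So the algorithm stops after at most $200m+1$ passes, with $\Theta=40m$. The output $d^+$ is the convex combination of the positive vectors $D\bar s_t$ with weights $\theta_t/\Theta$. Thus \eqref{key} and convexity give $\alpha\Psi(d^+)\le2N$, which is $\Psi(d^+)\le\eta/4$.

It remains to count the work. When an index enters $S$, we compute the corresponding column of $P$ and store it. This takes at most $160m$ linear systems in total. Each pass solves one more system to obtain $\xi=P(f(w)_{S^c}-b)$. Then
\begin{equation}\label{impl}
r(z^j)=\xi+P\,f(y^j)_S-\hat x(z^j).
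\end{equation}
Line 2 needs only the entries of \eqref{impl} in $S$, which cost $\Oh(|S|^2)=\Oh(N)$ operations for each $j$. For line 3, we first average $f(y^j)_S$ and $\hat x(z^j)$ over $j$ and then multiply once by the stored columns. This costs $\Oh(Nm)$ operations, as does forming $\bar s$. The other lines cost $\Oh(N)$. Therefore each of the $\Oh(m)$ passes takes $\Oh(Nm)$ operations, and the total is $\Oh(N^2)$.
\end{proof}

\subsection{How to solve the linear systems}

\noindent For Step 1 we use the following known result. It rests on the inversion formula of \cite{LCC} and the algorithm of \cite{GJV}, and we state it for ordinary cubic matrix multiplication.

\begin{lemma}[\cite{E06,E07}]\label{lem_hankel}
Let $H=(H_{i+j})_{i,j=0}^{k-1}$ be a nonsingular block Hankel matrix with blocks of size $\ell\times\ell$. One can compute, in $k\ell^3\log^{\Oh(1)}(2k\ell)$ operations, the blocks of four block Hankel or block Toeplitz matrices such that $H^{-1}=T_1T_2-T_3T_4$. Afterwards, by fast polynomial multiplication, $H^{-1}$ can be applied to a vector in $k\ell^2\log^{\Oh(1)}(2k\ell)$ operations.
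\end{lemma}

\noindent The reduction of a linear system to Hankel form in \cite{E06,E07} requires two Krylov matrices to be nonsingular. In our setting this can be arranged by perturbing the scaling slightly. Let $J=\diag(I_m,2I_m,\dots,mI_m)\in\R^{N\times N}$. For $d>0$ define
\begin{equation}\label{perturb}
\tilde d_i=\sqrt{d_i^2+\tau J_{ii}},\qquad\text{where}\quad0<\tau<\frac1m\min_id_i^2 .
\end{equation}

\begin{lemma}\label{lem_solver}
We have $\Psi(\tilde d)\le2\Psi(d)$. Moreover, for all but at most $m^3$ values of $\tau$, the following holds for $A=M+\diag(\tilde d)^2$. After a setup with at most $2N$ products and $\tOh(N^2)$ operations, any system $Ax=v$ can be solved exactly with at most $2m$ products and $\tOh(Nm)$ operations.
\end{lemma}

\begin{proof}
The first claim follows from $d_i\le\tilde d_i\le\sqrt2\,d_i$. For the second, let $E=(I_m\ \cdots\ I_m)^T\in\R^{N\times m}$. Both $E$ and $E^T$ can be applied in $\Oh(N)$ operations. Consider the $N\times N$ matrices
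\[
X=\begin{pmatrix}E&AE&\cdots&A^{m-1}E\end{pmatrix},\qquad
Y=\begin{pmatrix}E^T\\\vdots\\E^TA^{m-1}\end{pmatrix},
\]
and the block Hankel matrix $H=YAX=(E^TA^{i+j+1}E)_{i,j=0}^{m-1}$.

Since $A=M+D^2+\tau J$, the determinant of $H$ is a polynomial in $\tau$. Divide block row $i$ by $\tau^{i+1}$ and block column $j$ by $\tau^j$. This divides the determinant by $\tau^{m^3}$. As $\tau\to\infty$, block $(i,j)$ then tends to $E^TJ^{i+j+1}E=C_{ij}I_m$, where $C_{ij}=\sum_{l=1}^ml^{\,i+j+1}$. For $\nu\ne0$ we have
\[
\nu^TC\nu=\sum_{l=1}^ml\,\Big(\sum_{i=0}^{m-1}\nu_il^{\,i}\Big)^2>0,
\]
because a nonzero polynomial of degree below $m$ cannot have $m$ roots. Hence $\det H$ has degree exactly $m^3$ in $\tau$ and vanishes for at most $m^3$ values. For any other $\tau$, the square matrices $X$ and $Y$ are nonsingular and
\[
A^{-1}=XH^{-1}Y .
\]

In the setup we compute $A^iE$ and $E^TA^iE$ successively for $i=1,\dots,2m-1$. This takes $(2m-1)m\le2N$ products and $\Oh(N^2)$ operations. We then use Lemma \ref{lem_hankel} with $k=\ell=m$, at a cost of $\tOh(m^4)=\tOh(N^2)$ operations.

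To solve $Ax=v$, we form $Yv$ from $v,Av,\dots,A^{m-1}v$. Next we apply $H^{-1}$ in $\tOh(m^3)$ operations, obtaining blocks $h_0,\dots,h_{m-1}$. Finally we evaluate $x=\sum_iA^iEh_i$ by Horner's rule. The first and last steps each take $m-1$ products and $\Oh(Nm)$ operations.
\end{proof}

\noindent Combining the two steps gives the rescaled augmented Lagrangian algorithm:

\begin{center}
\framebox{\parbox{13.2cm}{
\begin{center}\textbf{Algorithm RAL}\end{center}
Set $d^0=(1,\dots,1)$ and $\eta_0=2m\gamma$. For $k=0,1,\dots$:
\begin{enumerate}
\item Form $\tilde d^k$ from $d^k$ by \eqref{perturb}, with $\tau$ drawn uniformly from its interval. Set up the solver of Lemma \ref{lem_solver} for $A_k=M+\diag(\tilde d^k)^2$.
\item If $\eta_k\le\epsilon\sqrt\delta/(8\gamma)$, compute $x=-A_k^{-1}c$ and return $\bar u=[\lb+x_{(1)}]_U$.
\item Otherwise set $d^{k+1}=\textbf{TRM}(\tilde d^k,2\eta_k)$ and $\eta_{k+1}=\eta_k/2$.
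\end{enumerate}
}}
\end{center}

\noindent The algorithm stops at the index
\begin{equation}\label{kout}
k_{\text{out}}=\Big\lceil\log_2\frac{16m\gamma^2}{\epsilon\sqrt\delta}\Big\rceil=\Oh\Big(\log\frac\Omega\epsilon\Big).
\end{equation}
Given the past, each draw has at most $m^3$ exceptional values, so all setups succeed with probability one. Continuous randomness is not essential. If each $\tau$ is drawn uniformly from a set of at least $m^3(k_{\text{out}}+1)/\beta$ points of its interval, the failure probability is at most $\beta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{How to pass from a scaling to an $\epsilon$-primal solution}\label{sec_rec}

\noindent We first note that, for our value of $\rho$, a single inner problem is enough. This is the standard quadratic penalty argument; see, for example, \cite{LM}.

\begin{lemma}\label{lem_penalty}
If $\bar u\in U$ satisfies \eqref{inner}, then $\dist_\calK(G\bar u+g)\le\epsilon/(2R_d)$ and $|F(\bar u)-F^*|\le\epsilon/2$. In particular, $\bar u$ is an $\epsilon$-primal solution.
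\end{lemma}

\begin{proof}
Put $t=R_d\,\dist_\calK(G\bar u+g)/\epsilon$. Since $\min_U\lu_\rho\le F^*$, relation \eqref{inner} gives
\[
F(\bar u)-F^*+4\epsilon t^2\le\epsilon/4 .
\]
The multiplier $\lambda^*$ lies in the polar cone of $\calK$, so
\[
F^*\le F(\bar u)+\langle\lambda^*,G\bar u+g\rangle\le F(\bar u)+\epsilon t .
\]
Together these give $4t^2-t\le1/4$, hence $t\le1/2$. It follows that $-\epsilon/2\le F(\bar u)-F^*\le\epsilon/4$.
\end{proof}

\begin{theorem}\label{th_primal}
With probability one, the output $\bar u$ of Algorithm \textbf{RAL} satisfies \eqref{inner} and is therefore an $\epsilon$-primal solution of \eqref{qp}.
\end{theorem}

\begin{proof}
Assume that all setups succeed. We claim that $\Psi(d^k)\le\eta_k$ for all $k$. For $k=0$ this is Lemma \ref{lem_lcp}. If it holds for $k$, then $\Psi(\tilde d^k)\le2\eta_k$ by Lemma \ref{lem_solver}, and Theorem \ref{th_inner} gives $\Psi(d^{k+1})\le\eta_k/2=\eta_{k+1}$.

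Now let $k=k_{\text{out}}$, $\tilde D=\diag(\tilde d^k)$ and $e=x^*-x$. From $(M+\tilde D^2)x=-c$ we get $(M+\tilde D^2)e=s^*+\tilde D^2x^*$. The nonnegative vector $\tilde D^{-1}s^*+\tilde Dx^*$ has $\ell_1$ norm $\Psi(\tilde d^k)\le2\eta_k$. Taking the scalar product with $e$ therefore gives
\[
\langle e,Me\rangle=\langle\tilde De,\ \tilde D^{-1}s^*+\tilde Dx^*\rangle-\norm{\tilde De}^2
\le2\eta_k\norm{\tilde De}-\norm{\tilde De}^2\le\eta_k^2 .
\]
The projection onto $U$ is nonexpansive and $u_\delta=\lb+x^*_{(1)}\in U$. Thus \eqref{mono} and the stopping rule imply
\[
\norm{\bar u-u_\delta}\le\norm{e_{(1)}}\le\frac{\eta_k}{\sqrt\delta}\le\frac{\epsilon}{8\gamma}.
\]
By \eqref{gamma} we obtain $\lu_\rho(\bar u)\le\lu_\rho(u_\delta)+\epsilon/8$. Together with \eqref{udelta} this is \eqref{inner}, and Lemma \ref{lem_penalty} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

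\section{Total computational complexity}\label{sec_total}

\noindent We can now state the main result. Define
\begin{align*}
k_1&=1+\frac{\norm GD_UR_d}{\epsilon}+D_U\sqrt{\frac{\norm Q}{\epsilon}},\\
k_2&=\Bigg(\frac{\norm GR_d}{\sqrt{\sigma_\lu\epsilon}}+\sqrt{\frac{\norm Q}{\sigma_\lu}}\Bigg)\log(1+k_1),
\end{align*}
with $k_2=\infty$ if $\sigma_\lu=0$. These are the known bounds \eqref{old}, with the contribution of $\norm Q$ written out. The third entry of the minimum below is new.

\begin{theorem}\label{th_total}
Let $\epsilon\in(0,1]$ and $\rho=8R_d^2/\epsilon$. An $\epsilon$-primal solution of \eqref{qp} can be computed, with probability one, using at most
\[
k_{\mathrm{total}}=\Oh\Big(\min\Big\{k_1,\ \ k_2,\ \ (n+p)\log\frac\Omega\epsilon\Big\}\Big)
\]
projections onto $U$ and multiplications by $Q$, $G$ and $G^T$, together with $\tOh\big((n+p)\,k_{\mathrm{total}}\big)$ other operations.
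\end{theorem}

\begin{proof}
The three entries are known in advance, so we can run the method that belongs to the smallest. If this is $k_1$ or $k_2$, we use Lemma \ref{lem_fgm}. Since $\sqrt{L_\lu}\le\sqrt{\norm Q}+\sqrt{8/\epsilon}\,\norm GR_d$, its two iteration counts are $\Oh(k_1)$ and $\Oh(k_2)$. The output is an $\epsilon$-primal solution by Lemma \ref{lem_penalty}.

Otherwise we run Algorithm \textbf{RAL}, which is correct by Theorem \ref{th_primal}. Forming $c$ takes one product. By Theorem \ref{th_inner} and Lemma \ref{lem_solver}, an outer iteration uses at most
\[
2N+2m(360m+1)\le724N
\]
products, and its number of operations is
\[
\tOh(N^2)+(360m+1)\,\tOh(Nm)+\Oh(N^2)=\tOh(N^2).
\]
There is a single projection onto $U$, at the end. The claim follows from \eqref{kout} and $N\le8(n+p)$.
\end{proof}

\begin{corollary}\label{cor_sparse}
Suppose that a product can be computed in $\Oh(T)$ operations, where $T\ge n+p$. For example, $T$ may be $n+p$ plus the number of nonzero entries of $Q$ and $G$. Then an $\epsilon$-primal solution of \eqref{qp} can be computed, with probability one, in
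\[
\tOh\Big((n+p)\,T\,\log\frac\Omega\epsilon\Big)
\]
operations in total. For quadratic or linear programs with $\Oh(n+p)$ nonzero entries, this is $\tOh\big((n+p)^2\log(\Omega/\epsilon)\big)$.
\end{corollary}

\begin{proof}
Charge $\Oh(T)$ operations for each product in Theorem \ref{th_total}.
\end{proof}

\subsection{What are the limits of this bound?}

\noindent\textbf{Number of products}: Theorem \ref{th_total} improves on \eqref{old} once \eqref{old} exceeds $n+p$ by more than logarithmic factors. Beyond that point the dependence on $1/\epsilon$, $R_d$, $D_U$ and $\norm G$ is logarithmic instead of polynomial. For iteration counts below a constant fraction of $\min\{n,p\}$, the lower bounds of \cite{OX} apply; these concern deterministic methods and have the norm of the solution in place of $D_U$.

The new entry is itself optimal up to logarithmic factors when $p=\Oh(n)$. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} show that even randomized algorithms need $n/\log^{\Oh(1)}n$ products to minimize a convex quadratic in $n$ variables with condition number $n^{\Oh(1)}$ to a suitable inverse polynomial accuracy. After normalization, such a problem is an instance of \eqref{qp} with $G=0$, $g=0$ and a box of polynomial size.

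\medskip
\noindent\textbf{Arithmetic and memory}: Like the finite termination of conjugate gradients, Theorem \ref{th_total} is a statement about exact arithmetic. The solver of Lemma \ref{lem_solver} uses powers of $A$ up to $A^{2m-1}$ and should not be expected to work in fixed precision. We make no claim about bit complexity, and we report no numerical experiments. The stored columns of $P$ and the Hankel blocks take $\Oh((n+p)^{3/2})$ numbers. This is less than a dense factorization, but more than the $\Oh(n+p)$ numbers used by the methods of \cite{NP}.

Theorem \ref{th_inner} does not depend on how the linear systems are solved. With a direct solver in place of Lemma \ref{lem_solver}, the perturbation \eqref{perturb} can be dropped. The algorithm is then deterministic and needs only $\Oh(\log(\Omega/\epsilon))$ factorizations.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
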